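# EQUAL PAYMENTS IN CROWD ESTIMATION VIA THE SCHWARZIAN DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A platform divides a budget into offers to crowdworkers, who accept independently, and incurs an estimation loss determined by how many accept. For identical logit workers and the midrange estimator, an equal split among some of the workers is known to be optimal. We determine how far this principle extends. Let an offer $c$ be accepted with probability $Q(a+c)$, where $Q$ has a smooth positive density on the line or a right half-line. An equal split among some subset of workers is optimal for every intercept $a$, budget, and loss if and only if the Schwarzian derivative of $Q$ is nondecreasing. The logit is the only symmetric model that qualifies. Under the same condition, the problem for $n$ workers with different intercepts is solved by one of $n+1$ explicit water-filling allocations. For different intercepts we also find the exact conditions when losses are nonincreasing, or nonincreasing and convex. Under the probit model, equal payments can fail even for the midrange, and a suitable intercept, budget, and decreasing convex loss force any prescribed division of the budget, to any accuracy.

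***Index Terms***— choice models, crowdsourcing, distributed estimation, Schwarzian derivative, water-filling

## 1. INTRODUCTION

Pooling rough guesses is an old way of measuring things, and online labor markets have put a price on each guess. A platform that buys guesses does not control its sample size, since any offer may be declined. The response to an offer is commonly described by a logit model [2, 3], though other distributions also arise: Horton and Chilton found approximately lognormal reservation wages [4].

Song, Phua, and Varshney [1] asked how a fixed budget should be divided in this setting. Their allocation theorem [1, Theorem 2] says that a *homogeneous* allocation is best: some workers share the budget equally and the rest are offered nothing. It concerns identical logit workers and the mean-squared error (MSE) of the midrange under uniform noise. Its proof compares two workers at a time, using an identity special to the logistic curve.

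This paper replaces the logit assumption by a necessary and sufficient condition. Among smooth choice models, homogeneous allocations are optimal for every intercept, budget, and loss exactly when the Schwarzian derivative of the acceptance curve is nondecreasing (Theorem 1). The same condition solves the problem for workers who differ in their intercepts, that is, in their willingness to work. For such workers we also give the exact conditions for nonincreasing losses and for nonincreasing convex losses (Theorem 2).

The condition separates models that are often used interchangeably. It holds for the logit and the Gumbel, and for the lognormal in an explicit range of shapes. It fails for the probit, where $n$ identical workers may require $n$ different payments (Theorem 3). When it holds, we also treat several platforms and integer payments (Theorems 4 and 5).

Comparing two trials at a time goes back at least to Hoeffding [5], who optimized the expectation of a function of a Bernoulli sum with given mean. This corresponds to a linear acceptance curve. The majorization results of Pledger and Proschan [6] cover the exponential curve with monotone losses; see [7] for a survey. A linear loss gives the separable problem of allocating a resource among S-shaped returns [8–10]. There, Fravel, Hildebrand, and Travis [10] show that some optimum has equal interior coordinates for symmetric S-shaped curves, including the probit. Our results show that, among smooth symmetric models, only the logit keeps this property for general losses.

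## 2. RANDOM NUMBER OF WORKERS UNDER A GENERAL CHOICE MODEL

There are $n$ workers and a budget $B>0$. An allocation is a real vector $\vec c\ge0$ with $\sum_i c_i\le B$. As in [1], an offer counts against the budget even if it is declined. We call worker $i$ *paid* if $c_i>0$. Worker $i$ has utility $z_i=a_i+c_i$ and accepts, independently of the others, with probability $p_i=Q(z_i)$.

Throughout, the *link* $Q$ is a continuous distribution function concentrated on $I=(z_-,\infty)$, where $z_-\ge-\infty$. We assume that $Q$ is $C^4$ with $Q'>0$ on $I$. The intercepts are real numbers with $z_-\le a_1\le\dots\le a_n$. Workers are *identical* if their intercepts are equal.

A *loss* is any function $g:\{0,\dots,n\}\to\mathbb R$. With $N$ the number of acceptances, we are to minimize

$$\mathsf{mse}(\vec c)=\mathbb E\,g(N).$$

The setting of [1, Theorem 2] has logistic $Q$, identical workers, and $g(k)=\frac{\alpha^2}{2(k+1)(k+2)}$. Losses that are not monotone also matter. If acceptance means working as an expert rather than as an amateur, the MSE is a function of the number of experts, and it need not decrease [1, Section 3].

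For $0\le j<n$, the $j$th *water-filling allocation* abandons the $j$ most reluctant workers and raises the others to a common level:

$$c_i=0\quad(i\le j),\qquad c_i=\max\{\lambda_j-a_i,0\}\quad(i>j),\tag{1}$$

where $\lambda_j$ is the unique level that spends $B$. The $n$th water-filling allocation pays nobody. These $n+1$ allocations depend on neither $Q$ nor $g$. For identical workers we call them *homogeneous*: they are the equal splits of $B$ among $1,\dots,n$ workers, together with the zero allocation.

Let $J(p)=Q'(Q^{-1}(p))$, $0<p<1$, be the density-quantile function [11]. Since $Q''/Q'=J'(Q)$, the Schwarzian derivative $SQ=(Q''/Q')'-\frac12(Q''/Q')^2$ satisfies

$$SQ=\left(JJ''-\tfrac12J'^2\right)\circ Q,\qquad (SQ)'=\left(J^2J'''\right)\circ Q.$$

So $SQ$ is nondecreasing exactly when $J'$ is convex.

**Theorem 1** *For a link $Q$, the following are equivalent.*

*(a) $SQ$ is nondecreasing on $I$.*

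*(b) For every $n$, all intercepts, every budget, and every loss, some water-filling allocation is optimal.*

*(c) There is an $n\ge2$ such that, for $n$ identical workers with any intercept, budget, and loss, some homogeneous allocation is optimal.*

*If $Q'$ is log-concave, these are also equivalent to the following.*

*(d) For two identical workers with any intercept, budget, and strictly decreasing loss, some homogeneous allocation is optimal.*

We obtain (b) from a criterion that also handles restricted losses. Let $\mathcal G_0$ be the class of all losses, $\mathcal G_1$ the nonincreasing ones, and $\mathcal G_2$ the nonincreasing convex ones. For $0<u<v<1$, let the *chord* $\ell_{uv}$ be the affine function that agrees with $J$ at $u$ and $v$. Let $U_0$ be the set of all such pairs, with open subsets

$$U_1=\{(u,v):\ell_{uv}(0)>0,\ \ell_{uv}(1)>0\},\qquad U_2=\{(u,v):\ell_{uv}(0)>\ell_{uv}(1)>0\}.$$

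Finally, put

$$T(u,v)=J'(u)+J'(v)-2\,\frac{J(v)-J(u)}{v-u}=\frac1{v-u}\int_u^v(p-u)(v-p)J'''(p)\,dp.\tag{2}$$

The second equality follows by integrating by parts twice.

**Theorem 2** *Fix a link $Q$ and $r\in\{0,1,2\}$. Some water-filling allocation is optimal for every $n$, all intercepts, every budget, and every $g\in\mathcal G_r$ if and only if $T\ge0$ on $U_r$.*

As in [1, 5], we begin with two workers. Freeze the offers to the others, and let $N'$ count their acceptances. Define

$$\delta_0=\mathbb E[g(N')-g(N'+1)],\qquad \delta_1=\mathbb E[g(N'+1)-g(N'+2)],$$

and $D(p)=\delta_0(1-p)+\delta_1p$. If the two workers accept with probabilities $u$ and $v$, then $\mathsf{mse}=\mathbb E\,g(N')-G$, where

$$G=\delta_0(u+v)+(\delta_1-\delta_0)uv,\qquad \frac{\partial G}{\partial u}=D(v),\qquad\frac{\partial G}{\partial v}=D(u).\tag{3}$$

When $n=2$, every affine function $D$ arises from some loss.

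Moving money between the two workers preserves their mean utility $m$. We therefore set $u=Q(m-t)$ and $v=Q(m+t)$, and regard $G$ as a function of $t$.

**Lemma 1** *For $t>0$ with $m-t\in I$,*

$$G'=J(v)D(u)-J(u)D(v).\tag{4}$$

*Consider an interval of such $t$ on which either $D(v)>0$ throughout or $D(u)>0$ throughout. There is a positive function $\mu$ on this interval such that $(\mu G')'$ has the sign of $T(u,v)$.*

*Proof.* We have $u'=-J(u)$ and $v'=J(v)$, which gives (4). Write $X=J(v)D(u)$, $Y=J(u)D(v)$, and $\beta=\delta_1-\delta_0$, so that $G'=X-Y$. Differentiating again,

$$G''=J'(v)X+J'(u)Y-2\beta J(u)J(v).$$

Since $\beta(v-u)=D(v)-D(u)$,

$$\beta J(u)J(v)=\frac{J(v)Y-J(u)X}{v-u}=\frac{J(v)-J(u)}{v-u}\,Y-\frac{J(u)}{v-u}\,G'.$$

Substitute this and $X=Y+G'$. With $A=J'(v)+2J(u)/(v-u)$, we get

$$G''=AG'+TY=(A-T)G'+TX.$$

If $D(v)>0$, then $Y>0$ and we take $\mu=\exp(-\int A\,dt)$. If $D(u)>0$, then $X>0$ and we take $\mu=\exp(-\int(A-T)\,dt)$. ∎

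*Proof of Theorem 2.* Suppose first that $T\ge0$ on $U_r$. For $r=1$ we may assume that $g$ is strictly decreasing, and for $r=2$ that it is strictly decreasing and strictly convex. Indeed, we can treat $g(k)+\epsilon2^{-k}$ and let $\epsilon\to0$. One of the finitely many water-filling allocations is optimal along a subsequence, and hence is optimal for $g$.

The optimal allocations form a nonempty compact set. Choose one that minimizes

$$V=\sum_ie^{z_i}.$$

The $i$th smallest utility is at least $a_i$, so sorting the utilities gives a feasible allocation. Sorting changes neither the amount spent, nor $V$, nor the law of $N$. Thus we may assume $z_1\le\dots\le z_n$.

The MSE is affine in each $p_i$. For a paid worker its slope is strictly negative, since otherwise withdrawing the offer would lower $V$ without raising the MSE. In particular, if anyone is paid, the whole budget is spent.

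We claim that all paid workers have the same utility. Suppose two of them have utilities $m\pm t_0$ with $t_0>0$. By (3) and the previous paragraph, $D(u)>0$ and $D(v)>0$ at $t_0$. Small transfers in both directions are feasible, so $G'(t_0)=0$. By (4), $J(u)/D(u)=J(v)/D(v)$, and so $\ell_{uv}$ is a positive multiple of $D$.

Now $D(0)=\delta_0$ and $D(1)=\delta_1$. Both are positive if $r=1$, and $\delta_0>\delta_1>0$ if $r=2$. Hence $(u,v)\in U_r$ in all cases. Since $U_r$ is open, $T\ge0$ for all $t$ near $t_0$, and by Lemma 1 the function $\mu G'$ is nondecreasing there. Thus $G'\le0$ just to the left of $t_0$. Decreasing $t$ slightly therefore does not raise the MSE, but it strictly lowers $V$. This contradiction proves the claim.

If nobody is paid, we have the $n$th water-filling allocation. Otherwise let $j+1$ be the first paid worker, and put $\lambda=z_{j+1}$. A worker $i>j$ is either paid, with $z_i=\lambda>a_i$, or unpaid, with $a_i=z_i\ge\lambda$. This is (1).

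Conversely, suppose $T(u_0,v_0)<0$ for some $(u_0,v_0)\in U_r$. Take $n=2$ and a loss with $D=\ell_{u_0v_0}$, which belongs to $\mathcal G_r$. Set

$$a_1=Q^{-1}(u_0)-\epsilon,\qquad a_2=Q^{-1}(v_0)-\epsilon,\qquad B=2\epsilon.$$

For small $\epsilon>0$, we have $a_1\in I$, and every allocation has $p_1<p_2$, $D(p_1)>0$, $D(p_2)>0$, and $T(p_1,p_2)<0$. By (3), an optimum spends all of $B$. Along the budget line, $\mu G'$ is strictly decreasing in $t$, and by (4) it vanishes at $\vec c=(\epsilon,\epsilon)$. So this is the unique optimum. It has two paid workers with different utilities, and is not water-filling. ∎

*Proof of Theorem 1.* By (2) and Theorem 2 with $r=0$, (a) implies (b). Clearly (b) implies (c) and (d).

Suppose (a) fails, so that $J'''(Q(m))<0$ for some $m\in I$. Take the common intercept $a=m-2\epsilon$ and the budget $B=4\epsilon$. Let $\ell$ be the chord at $Q(m-\epsilon)$ and $Q(m+\epsilon)$. As $\epsilon\to0$, it tends to the tangent of $J$ at $Q(m)$. So for small $\epsilon$ we have $a\in I$, and both $\ell>0$ and $J'''<0$ on $Q([m-2\epsilon,m+2\epsilon])$.

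For two workers, choose a loss with $D=\ell$. By (3), an optimum spends all of $B$, so up to order it corresponds to some $t\in[0,2\epsilon]$. By (2) and Lemma 1, $\mu G'$ is strictly decreasing for $t>0$, and it vanishes at $t=\epsilon$. The only optimum, up to order, is therefore $(B/4,3B/4)$.

For $n>2$, let $e_j$ be the $j$th elementary symmetric polynomial, and put $x_i=p_i-Q(a)$. Since $e_j(\vec p)=\mathbb E\binom Nj$, every symmetric multi-affine polynomial in $\vec p$ is the MSE of some loss. Choose

$$\mathsf{mse}=-\ell(Q(a))\,e_1(\vec x)-\ell'\,e_2(\vec x)+K\,e_3(\vec x),$$

where $\ell'$ is the slope of $\ell$. When at most two workers are paid, this is the preceding two-worker MSE up to an additive constant. When three or more are paid, $e_3(\vec x)>0$. For large $K$, the allocation $(B/4,3B/4,0,\dots,0)$ thus beats every homogeneous one. So (c) fails.

Finally, if $Q'$ is log-concave, then $J$ is concave. The concave function $J-\ell$ vanishes at $Q(m\pm\epsilon)$. It is positive between these points, because $J'''<0$ prevents it from vanishing identically. Its limits at $0$ and $1$ are then negative, and $J\ge0$ gives $\ell(0)>0$ and $\ell(1)>0$. The two-worker loss above is therefore strictly decreasing, and (d) fails. ∎

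Every loss in (d) is, up to an additive constant, the minimum MSE of an estimation problem. Let $\xi_0,\xi_1,\xi_2$ be independent uniform signs, and let $\theta=\sqrt{\delta_0}\,\xi_0+\sqrt{2\delta_1}\,\xi_1\xi_2$. Each participant independently draws $h\in\{1,2\}$ uniformly and reports $(\xi_0,h,\xi_h)$. The minimum MSEs from zero, one, and two reports are $\delta_0+2\delta_1$, $2\delta_1$, and $\delta_1$.

## 3. PARTICULAR CHOICE MODELS

Condition (a) is unaffected by the location and scale of the link. We check it for some standard families, and then examine how badly homogeneity can fail without it.

### 3.1. Logit and Skewed Models

In the table, $\Phi$ is the standard normal distribution function and $\gamma,\sigma>0$.

| Model | $Q(z)$ | $J'(p)$ or $SQ(z)$ | Condition (a) |
|---|---|---|---|
| Logit | $(1+e^{-z})^{-1}$ | $J'=1-2p$ | holds |
| Exponential | $1-e^{-z}$, $z>0$ | $J'=-1$ | holds |
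| Gumbel | $\exp(-e^{-z})$ | $J'=-1-\log p$ | holds |
| Power logit | $(1+e^{-z})^{-\gamma}$ | $J'=\gamma-(\gamma+1)p^{1/\gamma}$ | iff $\gamma\ge1$ |
| Log-logistic | $z^\gamma/(1+z^\gamma)$, $z>0$ | $SQ=(1-\gamma^2)/(2z^2)$ | iff $\gamma\ge1$ |
| Lognormal | $\Phi(\sigma^{-1}\log z)$, $z>0$ | see below | iff $\frac{\sqrt3-1}2\le\sigma\le\frac{\sqrt3+1}2$ |
| Probit | $\Phi(z)$ | $J'=-\Phi^{-1}(p)$ | fails |
| Complementary log-log | $1-\exp(-e^z)$ | $J'=1+\log(1-p)$ | fails |

For the lognormal, put $x=\sigma^{-1}\log z$. Then

$$SQ=\frac{\sigma^2-2-x^2}{2\sigma^2z^2},\qquad (SQ)'=\frac{\sigma x^2-x+2\sigma-\sigma^3}{\sigma^3z^3}.$$

The last numerator is nonnegative for all $x$ exactly when $4\sigma^4-8\sigma^2+1\le0$, which is the stated range.

**Corollary 1** *A link whose density is symmetric about a point satisfies (a) if and only if it is logistic.*

*Proof.* Symmetry gives $I=\mathbb R$ and $J(p)=J(1-p)$. Hence $J'''(p)=-J'''(1-p)$, and (a) forces $J$ to be a polynomial of degree at most two. The primitive $Q^{-1}$ of $1/J$ is unbounded at both ends, so $J(0)=J(1)=0$. Thus $Q'=Q(1-Q)/s$ for some $s>0$, and $Q$ is logistic. The converse is in the table. ∎

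Restricting the loss can admit more links. We have $\ell_{uv}(1)>0$ exactly when the hazard rate $J(p)/(1-p)$ is larger at $v$ than at $u$. For a nonincreasing hazard rate, $U_1$ is therefore empty, and water-filling is optimal for all nonincreasing losses. This covers the log-logistic with $\gamma<1$, and shows that log-concavity cannot be dropped from the last part of Theorem 1.

### 3.2. Probit and Complementary Log-Log Models

**Theorem 3** *(i) Take the probit link, two workers with intercept $0$, and the midrange loss. For some budget, no homogeneous allocation is optimal.*

*(ii) Take the probit or complementary log-log link. Let $n\ge2$, let $\vec\rho\in\mathbb R^n$ be a probability vector, and let $\epsilon>0$. There are a common intercept, a budget $B$, and a strictly decreasing convex loss for which every optimal allocation satisfies, after reordering, $|c_i/B-\rho_i|<\epsilon$ for all $i$. In particular, $n$ distinct positive payments can be necessary.*

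*Proof of (i).* Here $D(p)=\frac{\alpha^2}6(1-\frac34p)>0$. Since $J'(1/2)=0$, the ratio $J/D$ has positive derivative at $1/2$. It tends to $0$ as $p\to1$. So it takes equal values at some $1/2<u_0<v_0<1$.

Let $B=\Phi^{-1}(u_0)+\Phi^{-1}(v_0)$. An optimum spends all of $B$. All acceptance probabilities lie in $[1/2,1)$, where $J'=-\Phi^{-1}$ is strictly concave, so $T<0$. By Lemma 1, the only optimum up to order is $(\Phi^{-1}(u_0),\Phi^{-1}(v_0))$. ∎

For (ii) we need a tangent inequality. Its coefficients are the partial derivatives computed by Borisov, Neff, Sra, and Thiel [12] in their proof of the sum of squared logarithms inequality. Put

$$P_{\vec w}(x)=\prod_{i=1}^n(x+e^{-w_i}),\qquad \kappa_j=2\int_0^\infty\frac{x^{n-j-1}}{P_{\vec\rho}(x)}\,dx\in(0,\infty)\quad(1\le j<n).$$

With $e^{-\vec w}$ taken coordinatewise, define

$$\Psi(\vec w)=\sum_{j=1}^{n-1}\kappa_j\left[e_j(e^{-\vec w})-e_j(e^{-\vec\rho})\right]-\sum_{i=1}^n(w_i^2-\rho_i^2).$$

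**Lemma 2** *If $\sum_iw_i=1$, then $\Psi(\vec w)\ge0$, with equality only if $\vec w$ is a permutation of $\vec\rho$.*

*Proof.* For $y>0$, differentiation in $y$ shows that

$$\int_\tau^\infty\log\frac{x+y}{x+1}\,\frac{dx}x=\int_1^y\log\frac{x+\tau}{\tau}\,\frac{dx}x=\tfrac12\log^2y-\log\tau\,\log y+o(1)$$

as $\tau\downarrow0$. Sum over $y=e^{-w_i}$ and subtract the sum over $y=e^{-\rho_i}$. The terms in $\log\tau$ cancel, and with $f=P_{\vec w}/P_{\vec\rho}$ we obtain

$$\sum_i(w_i^2-\rho_i^2)=2\int_0^\infty\log f(x)\,\frac{dx}x.$$

The polynomials $P_{\vec w}$ and $P_{\vec\rho}$ have the same leading and constant coefficients. So the first sum in $\Psi$ equals $2\int_0^\infty(f-1)\,dx/x$, and

$$\Psi(\vec w)=2\int_0^\infty(f-1-\log f)\,\frac{dx}x\ge0.$$

Equality forces $f\equiv1$, so the two polynomials have the same roots with multiplicity. ∎

*Proof of Theorem 3(ii).* Let $R(\omega)=Q^{-1}(1-e^{-\omega})$. For the complementary log-log, $R(\omega)=\log\omega$.

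For the probit, the hazard rate $H=\Phi'/(1-\Phi)$ has the standard expansion $H(z)=z+1/z+O(z^{-3})$, so $H'=H(H-z)\to1$ as $z\to\infty$. Since $R(\omega)\sim\sqrt{2\omega}$, we get

$$R'=\frac1{H(R)}\sim(2\omega)^{-1/2},\qquad R''=-\frac{H'(R)}{H(R)^3}\sim-(2\omega)^{-3/2}.$$

In both cases $\eta=-R''(\omega)/(2R'(\omega))$ is positive for large $\omega$ and tends to $0$. Also, $R''(\omega+w)/R''(\omega)\to1$ uniformly for $w\in[0,2]$. Taylor's theorem gives, uniformly on this range,

$$\frac{R(\omega+w)-R(\omega)}{R'(\omega)}=w-\eta w^2+o(\eta).\tag{5}$$

Choose the intercept $a=R(\omega)$, the budget $B=\sum_i[R(\omega+\rho_i)-R(\omega)]$, and the loss

$$g(k)=e^{1+n\omega}\binom{n-k}n+\eta\sum_{j=1}^{n-1}\kappa_je^{j\omega}\binom{n-k}j.$$

Each term is nonincreasing and convex in $k$, and the term $j=1$ is strictly decreasing. Hence every optimum spends all of $B$.

Write $c_i=R(\omega+w_i)-R(\omega)$, so that worker $i$ declines with probability $e^{-\omega-w_i}$. By (5), $B/R'(\omega)\to1$, and for large $\omega$ every allocation has $\vec w\in[0,2]^n$. Again by (5), allocations that spend $B$ satisfy, uniformly,

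$$\sum_iw_i=1+\eta\sum_i(w_i^2-\rho_i^2)+o(\eta).\tag{6}$$

Since $\mathbb E\binom{n-N}j=e^{-j\omega}e_j(e^{-\vec w})$,

$$\mathsf{mse}=e^{1-\sum_iw_i}+\eta\sum_{j=1}^{n-1}\kappa_je_j(e^{-\vec w}).$$

By (6), the MSE at $\vec w$ minus the MSE at the feasible point $\vec\rho$ is $\eta\Psi(\vec w)+o(\eta)$.

Now take any sequence of optima as $\omega\to\infty$. Every limit point of the corresponding vectors $\vec w$ has coordinate sum $1$ and satisfies $\Psi\le0$. By Lemma 2, it is a permutation of $\vec\rho$. By (5), $c_i/B-w_i\to0$ uniformly. Compactness of $[0,2]^n$ then gives the claim for all sufficiently large $\omega$. ∎

## 4. OPTIMIZING ACROSS PLATFORMS AND IN WHOLE UNITS

Under (a), the nonconvex problem of Section 2 is solved exactly as follows:

1. Sort the workers by intercept and form the $n+1$ water-filling allocations.
2. For each one, obtain the law of $N$ by expanding $\prod_i(1-p_i+p_ix)$.
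3. Return the allocation with the least $\mathbb E\,g(N)$.

This takes $O(n^3)$ arithmetic operations and $O(n^2)$ evaluations of $Q$.

In the separated platforms model of [1], workers of different quality share one budget, and the MSE depends on the participant count of each platform. A single platform then no longer faces the midrange loss. Because Theorem 1 allows any loss, it still applies.

**Theorem 4** *Let $L$ platforms share a budget, each with its own intercepts and its own link satisfying (a), and let all workers decide independently. For any loss $g(N_1,\dots,N_L)$, some optimal allocation is water-filling within each platform, for the amount spent there.*

*Proof.* Start from any optimum and visit the platforms in turn, skipping those that spend nothing. With the others frozen, the current platform faces the loss $k\mapsto\mathbb E\,g(N_1,\dots,k,\dots,N_L)$. Apply Theorem 1, with its present spending as the budget, and replace its offers by an optimal water-filling allocation. This preserves feasibility and optimality, and leaves the other platforms unchanged. ∎

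Actual offers are made in whole units such as cents, so an equal split may be unavailable. The closest split then suffices.

**Theorem 5** *Suppose (a) holds, the workers are identical, and the budget and payments are integers. For any loss, some optimal allocation either pays nobody or spends $B$ in positive payments that differ by at most one.*

*Proof.* Choose an optimum that minimizes $V$. As in the proof of Theorem 2, the MSE has strictly negative slope in $p_i$ for each paid worker, and the budget is exhausted if anyone is paid.

Suppose two paid workers have utilities $m\pm t_0$ with $t_0\ge1$. Both $t_0-1$ and $t_0+1$ give feasible integer allocations. At $t_0$ we have $D(u)>0$ and $D(v)>0$, so $D(Q(m))>0$. If $D$ is nondecreasing, then $D(v)>0$ for all $t\ge0$. Otherwise $D(u)>0$ for all $t\ge0$. By Lemma 1 and (a), $\mu G'$ is nondecreasing on $(t_0-1,t_0+1)$.

Minimality of $V$ gives $G(t_0-1)<G(t_0)$. So $G'$ is positive at some point of $(t_0-1,t_0)$, and hence on all of $[t_0,t_0+1)$. Then $G(t_0+1)>G(t_0)$, contradicting optimality. ∎

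## 5. CONCLUSION

For smooth choice models, a single condition decides whether homogeneous payments are optimal for every intercept, budget, and loss: the Schwarzian derivative of the link must be nondecreasing. The logit model of [1] has a constant Schwarzian derivative and lies on the boundary of this class. Within the class, unequal intercepts lead to water-filling, and integer payments to nearly equal splits. Outside it, a model as familiar as the probit can require a different payment for each of several identical workers.

Our necessity statements range over classes of losses, so a link that violates the condition may still have homogeneous optima for one particular estimator. We have not characterized the links that do so for the midrange alone. Workers who differ in their sensitivity to payment, beyond the grouping of Theorem 4, are another subject for future work.
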